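# What Gradient Learning Estimates under the Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient learning selects variables by estimating the gradient of a large-margin classifier. Under the hinge and large-margin unified machine (LUM) losses, the population classifier jumps across the Bayes boundary, so it is unclear what is being estimated. We show that the learned gradient forms a thin layer around this boundary and recovers only a universal fraction of the jump. The fraction is $1/\{2\log(1/s)\}$ for Gaussian weights with bandwidth $s$, and at most $1/(p+2)$ for compactly supported radial weights in dimension $p$. The layer makes the $L_2$ error diverge. It also separates the predictors that the Bayes rule needs from those that only change the class probability. With an unweighted group penalty and the same tuning parameter, the hinge loss consistently selects the former, while the LUM losses select both.

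## 1 Introduction

Variable selection in binary classification has two possible goals. One may seek every predictor that affects the class probability, or only those needed by the Bayes rule. The two sets differ, for instance, when a predictor changes the amount of label noise without moving the decision boundary. Nilsson et al. (2007) studied this distinction and gave a consistent method for the smaller set by comparing estimated risks.

Gradient learning offers a convex approach to nonlinear selection. Mukherjee and Wu (2006) estimated a classifier and its gradient jointly, and Ye and Xie (2012) and Yang et al. (2016) developed sparse gradient estimators. Kang and Shin (2021) proposed a group-lasso version for classification in a reproducing kernel Hilbert space (RKHS), and Kang and Shin (2022) used gradients of weighted classifiers for dimension reduction.

The theory of Kang and Shin (2021) requires a twice differentiable loss. They suggest that other proof techniques would extend it to the hinge loss and the LUM losses of Liu et al. (2011). For these losses, however, the population classifier is discontinuous. Under the hinge loss its gradient is zero almost everywhere, whichever predictors matter. What, then, does gradient learning estimate, and which variables does it select?

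The closest earlier work concerns local linear support vector machines. Ganti and Gray (2013) proved that their predicted labels are pointwise consistent, and Brown (2020) used their slopes empirically as normals to a fitted decision surface. A linear support vector machine is known to have zero slope under sufficient class imbalance (Rifkin et al., 1999; Chang et al., 2026). To our knowledge, the limit of the field of local slopes has not been identified.

In this article we find that limit, with its constants, and derive its consequences for selection. Section 2 introduces the estimators and Section 3 gives their local form. Section 4 states the results, Section 5 gives an example, and Section 6 concludes. Proofs are in the Appendix.

## 2 Gradient learning for classification

### 2.1 Large-margin Classifier

Let $X\in\mathcal X\subset\mathbb R^p$ have density $\rho$, let $Y\in\{-1,1\}$, and let $\eta(x)=P(Y=1\mid X=x)$. Put
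$$\rho_+=\rho\eta,\qquad \rho_-=\rho(1-\eta),\qquad h=\rho_+-\rho_-.$$
The Bayes boundary is $\Gamma=\{x\in\mathcal X:h(x)=0\}$, with surface measure $dS$. Near $\Gamma$, let $\nu=\nabla h/\|\nabla h\|$.

We consider convex losses $L\ge0$ with $L'(t)=-1+q(t-c)$ for $t\neq c$, where $c>0$ and $q=0$ on $(-\infty,0]$. There are two types.

- **(H)** The hinge loss: $c=1$ and $q=1$ on $(0,\infty)$.
- **(S)** For some $\bar v\in(0,\infty]$, $q$ maps $[0,\bar v)$ onto $[0,1)$, is $C^2$ there with $q'>0$, and equals one afterwards.

Type (S) contains the LUM losses, for which $q(v)=1-[1+v/\{\gamma(1-c)\}]^{-\gamma-1}$ with $\gamma>0$ and $0<c<1$. Distance-weighted discrimination is the case $\gamma=1$, $c=1/2$.

Off $\Gamma$, the minimizer of $\rho_+L(t)+\rho_-L(-t)$ is $f^*=\operatorname{sign}h$ under (H), and
$$f^*=\operatorname{sign}(h)\left\{c+q^{-1}\big(|h|/\max(\rho_+,\rho_-)\big)\right\}$$
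under (S). Write $\nabla f^*$ for its pointwise gradient. Under A1 below, $\nabla f^*$ is bounded and the distributional derivative is
$$Df^*=\nabla f^*\,dx+2c\,\nu\,dS.\tag{1}$$

The two targets of selection are
$$\mathcal A=\{\ell:\partial_\ell\eta\not\equiv0\},\qquad \mathcal B=\Big\{\ell:\int_\Gamma\nu_\ell^2\rho\,dS>0\Big\}\subset\mathcal A.$$
Under A1, $\mathcal B$ is the smallest set of predictors that determines the Bayes rule. Indeed, a direction supported outside $\mathcal B$ is everywhere tangent to $\Gamma$ in the interior of $\mathcal X$. An interior segment in that direction therefore lies in $\Gamma$ or misses it. Conversely, for $\ell\in\mathcal B$, the sign of $h$ changes along an open family of segments parallel to the $\ell$th axis.

### 2.2 Gradient-Based Formulation

Given an i.i.d. sample $(x_i,y_i)_{i=1}^n$, define
$$\hat{\mathcal E}(f,g)=\frac1{n^2s^{p+2}}\sum_{i,j=1}^n k\Big(\frac{x_i-x_j}{s}\Big)L\big(y_i\{f(x_j)+g(x_j)^\top(x_i-x_j)\}\big),$$
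where $k$ is a probability density. Let $K$ be a strictly positive definite kernel. Kang and Shin (2021) take $k$ Gaussian, write $f=\sum_i\alpha_{i0}K(\cdot,x_i)$ and $g_\ell=\sum_i\alpha_{i\ell}K(\cdot,x_i)$, and define $(\hat f,\hat g)$ by minimizing
$$\hat{\mathcal E}(f,g)+\lambda\Big(\frac{\theta_0}2\|\alpha_0\|^2+\sum_{\ell=1}^p\theta_\ell\|\alpha_\ell\|\Big).\tag{2}$$

We evaluate fits away from the edge of $\mathcal X$. Let
$$\Lambda=\log(1/s),\qquad \mathcal X_s=\{x\in\mathcal X:d(x,\partial\mathcal X)>s\Lambda\},\qquad I=\{j:x_j\in\mathcal X_s\}.$$
Write $\mathbb P_n\phi=n^{-1}\sum_{j\in I}\phi(x_j)$ and $\|\phi\|_n^2=\mathbb P_n\phi^2$.

We also study a standardized version of (2), in the sense of Simon and Tibshirani (2012). Restrict the index $j$ in $\hat{\mathcal E}$ and the kernel expansions to $I$, call the resulting loss $\hat{\mathcal E}_I$, and minimize
$$\hat{\mathcal E}_I(f,g)+\lambda\sum_{\ell=1}^p\|g_\ell\|_n.\tag{3}$$
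Rosasco et al. (2013) used such empirical norms of derivatives in regression. In (3), $K$ serves only to interpolate the fitted values, and $\|g_\ell\|_n=0$ exactly when $\alpha_\ell=0$.

## 3 Local form of the problem

Let $Z$ have density $k$, and set $\rho_\pm=0$ outside $\mathcal X$. Define
$$\hat Q_u(a,b)=\frac1{ns^p}\sum_{i=1}^nk\Big(\frac{x_i-u}s\Big)L\Big(y_i\Big\{a+b^\top\frac{x_i-u}s\Big\}\Big).$$
Its expectation is
$$Q_u(a,b)=E\big[\rho_+(u+sZ)L(a+b^\top Z)+\rho_-(u+sZ)L(-a-b^\top Z)\big],$$
and
$$\hat{\mathcal E}(f,g)=\frac1{ns^2}\sum_j\hat Q_{x_j}\big(f(x_j),sg(x_j)\big).\tag{4}$$
Thus the gap $\Delta_n=\hat{\mathcal E}(\hat f,\hat g)-\inf\hat{\mathcal E}$ can be computed from $n$ convex problems of dimension $p+1$.

An informal calculation suggests what to expect. Take the hinge loss and a radial $k$ on the unit ball, and put $\sigma^2=EZ_1^2$. On the double cone $|a|+\|b\|\le1$, the risk is approximately a constant minus $ah(u)+\sigma^2s\,b^\top\nabla h(u)$. Its minimum lies at an apex $(\pm1,0)$ if $|h|>\sigma^2s\|\nabla h\|$, and at $(0,\nu)$ otherwise. The gradient $b/s$ should therefore have height $1/s$ on a layer of width $2\sigma^2s$. Its integral across the layer is $2\sigma^2$, whereas $f^*$ jumps by $2$.

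## 4 Asymptotic Analysis

The dimension $p$ is fixed. We use the following conditions.

- **A1.** $\mathcal X$ is compact and convex with nonempty interior. The restrictions of $\rho$ and $\eta$ to $\mathcal X$ have $C^2$ extensions to a neighborhood, and $\rho>0$ and $0<\eta<1$ on $\mathcal X$. The set $\Gamma$ meets the interior of $\mathcal X$, $\nabla\eta\ne0$ on $\Gamma$, and $S(\Gamma\cap\partial\mathcal X)=0$.
- **A2.** The loss is of type (H) or (S). The density $k$ is either **(G)** standard Gaussian, or **(C)** bounded, radial and nonincreasing, with support the unit ball.
- **A3.** $s\to0$ and $ns^{p+4}\ge\log n$.
- **A4.** $\Delta_n=o_P(s^2)$.

Condition A1 makes the Bayes boundary a regular surface and allows dependent predictors. Condition A3 includes the bandwidth sequences in the theory of Kang and Shin (2021).

Condition A4 says that the penalty does not hold back the fit. It is the only property of the estimator used in Theorems 1 and 2, so these theorems also apply to other penalties and function classes. For (2), it can be enforced at any bandwidth, since $\Delta_n$ is computable and tends to zero as $\lambda\downarrow0$. It also holds automatically in the following situation, which includes Gaussian $K$ with bounded tuning parameters.

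**Proposition 1.** *Assume A1 and A2. Let $K$ be continuous with RKHS dense in $C(\mathcal X)$, and let $\lambda\max_\ell\theta_\ell\le\bar\lambda_n=o(\sqrt n)$. There is a sequence $\underline s_n\to0$ such that A3 and A4 hold for (2) whenever $\underline s_n\le s\to0$.*

Set $R=\sqrt{2\log(1/s)}$ under (G) and $R=1$ under (C). Define
$$\kappa_s=\frac{\sigma^2}{R^2},\qquad D(r)=\Big\{u\in\mathcal X_s:|h(u)|<\frac{r\sigma^2s}{R}\|\nabla h(u)\|\Big\}.$$

**Theorem 1.** *Under A1–A4, $\mathbb P_n|\hat f-f^*|=O_P(s)$ and*
$$\mathbb P_n\Big\|\hat g-\nabla f^*-\frac c{sR}\,\nu\,1_{D(1)}\Big\|=o_P(\kappa_s).\tag{5}$$
*Consequently, for every continuous $\phi$ on $\mathcal X$,*
$$\mathbb P_n[\phi\hat g]=\mathbb P_n[\phi\nabla f^*]+\kappa_s\Big\{2c\int_\Gamma\phi\,\nu\rho\,dS+o_P(1)\Big\}.\tag{6}$$

Comparing (6) with (1), gradient learning recovers the whole smooth part of $Df^*$ and the fraction $\kappa_s$ of its jump part. This fraction depends on neither the loss nor the distribution of the data. It equals $1/\{2\log(1/s)\}$ for Gaussian weights, $1/(p+4)$ for Epanechnikov weights, and $1/(p+2)$ for uniform weights. The last value is the largest possible under (C), because every such density is a mixture of uniform densities on balls.

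Next, let $\tilde g$ be the pointwise projection of $\hat g$ onto the ball of radius $2c/s$, and let $\hat M=\mathbb P_n[\tilde g\tilde g^\top]$. The projection controls isolated large values that A4 permits.

**Theorem 2.** *Under A1–A4, in probability,*
$$\frac{sR^3}{2c^2\sigma^2}\,\hat M\to\int_\Gamma\nu\nu^\top\rho\,dS.\tag{7}$$
*In particular, $\hat M_{\ell\ell}\to\infty$ for $\ell\in\mathcal B$. For $\ell\notin\mathcal B$,*
$$\hat M_{\ell\ell}\to\int_{\mathcal X}(\partial_\ell f^*)^2\rho\,dx.\tag{8}$$
*This limit is zero under (H). Under (S), it is positive exactly when $\ell\in\mathcal A$.*

Up to normalization, the limit in (7) is the decision boundary feature matrix of Lee and Landgrebe (1993). Taking traces and using $\|\hat g\|\ge\|\tilde g\|$ gives the following.

**Corollary 1.** *Under A1–A4, there is $c_1>0$ such that $\mathbb P_n\|\hat g-\nabla f^*\|^2\ge c_1/(sR^3)$ with probability tending to one.*

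Thus $L_2$ consistency of the gradient fails in this regime, even for the continuously differentiable LUM losses. Selection is nevertheless consistent, and the loss decides its target. Write $a\ll b$ for $a/b\to0$.

**Theorem 3.** *Assume A1–A3, and let $\hat{\mathcal S}=\{\ell:\hat\alpha_\ell\ne0\}$ for any minimizer of (3).*

*(a) Under (H), $P(\hat{\mathcal S}=\mathcal B)\to1$ if $s^{3/2}\Lambda^2\ll\lambda\ll\sqrt{s/R}$. The upper limit is sharp: $P(\hat{\mathcal S}=\emptyset)\to1$ if $\lambda\gg\sqrt{s/R}$.*

*(b) Under (S), $P(\hat{\mathcal S}=\mathcal A)\to1$ if $s\ll\lambda\ll1$.*

Theorem 3 needs no irrepresentability condition. Unlike the selection theorem of Kang and Shin (2021), it also needs no adaptive weights that diverge on the irrelevant predictors.

## 5 Illustration

Let $X$ have any positive $C^2$ density on $[-2,2]^p$, with $p\ge4$, and let
$$Y=\operatorname{sign}(X_1^2+X_2^2-1+e^{X_3}\epsilon),$$
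where $\epsilon$ is an independent standard normal variable. Then A1 holds, $\mathcal B=\{1,2\}$ and $\mathcal A=\{1,2,3\}$. Theorems 2 and 3 give the following limits.

| Loss | $\hat M_{11},\hat M_{22}$ | $\hat M_{33}$ | $\hat M_{\ell\ell}$, $\ell\ge4$ | $\hat{\mathcal S}$ at $\lambda=s^{3/4}$ |
|---|---|---|---|---|
| Hinge | $\infty$ | $0$ | $0$ | $\{1,2\}$ |
| LUM | $\infty$ | finite and positive | $0$ | $\{1,2,3\}$ |

Under the hinge loss, any fixed positive threshold on $\hat M_{\ell\ell}$ recovers $\mathcal B$. A single LUM fit distinguishes all three kinds of predictor.

## 6 Conclusion

For hinge and LUM losses, the learned gradient is the pointwise gradient plus an explicit layer at the Bayes boundary. That layer causes the $L_2$ error to diverge, and it also identifies the predictors that the Bayes rule needs.

These results are asymptotic, and we report no numerical experiments. With Gaussian weights the limits may be approached slowly, since $R$ grows only logarithmically. We have not treated growing $p$, boundaries on which $\nabla\eta$ vanishes, or coefficient penalties in (2) strong enough to violate A4.

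## References

- Brøndsted, A. and Rockafellar, R. T. (1965). On the subdifferentiability of convex functions. *Proc. Amer. Math. Soc.* 16.
- Brown, C. (2020). Local model feature transformations. arXiv:2004.06149.
- Chang, Y., Park, J. Y. and Yan, G. (2026). Using SVM to estimate and predict binary choice models. arXiv:2601.22659.
- Ganti, R. and Gray, A. (2013). Local support vector machines: formulation and analysis. arXiv:1309.3699.
- Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data. *Ann. Inst. H. Poincaré Probab. Statist.* 37.
- Kang, J. and Shin, S. J. (2021). A gradient-based variable selection for binary classification in reproducing kernel Hilbert space. arXiv:2109.14282.
- Kang, J. and Shin, S. J. (2022). A forward approach for sufficient dimension reduction in binary classification. *JMLR* 23.
- Lee, C. and Landgrebe, D. A. (1993). Feature extraction based on decision boundaries. *IEEE Trans. PAMI* 15.
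- Liu, Y., Zhang, H. H. and Wu, Y. (2011). Hard or soft classification? Large-margin unified machines. *JASA* 106.
- Mukherjee, S. and Wu, Q. (2006). Estimation of gradients and coordinate covariation in classification. *JMLR* 7.
- Nilsson, R., Peña, J. M., Björkegren, J. and Tegnér, J. (2007). Consistent feature selection for pattern recognition in polynomial time. *JMLR* 8.
- Rifkin, R., Pontil, M. and Verri, A. (1999). A note on support vector machine degeneracy. *Algorithmic Learning Theory*.
- Rosasco, L., Villa, S., Mosci, S., Santoro, M. and Verri, A. (2013). Nonparametric sparsity and regularization. *JMLR* 14.
- Simon, N. and Tibshirani, R. (2012). Standardization and the group lasso penalty. *Statistica Sinica* 22.
- Yang, L., Lv, S. and Wang, J. (2016). Model-free variable selection in reproducing kernel Hilbert space. *JMLR* 17.
- Ye, G.-B. and Xie, X. (2012). Learning sparse gradients for variable selection and dimension reduction. *Machine Learning* 87.

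## Appendix

Conditions A1 and A2 hold throughout. The positive constants $C$ and $c_1$ may change from line to line.

### A.1 Proof of Theorem 1

The first two lemmas control sampling error and count points near $\Gamma$. The third solves the local problem.

**Lemma 1.** *Let $\epsilon_n$ be the supremum over $u\in\mathcal X$ of the Lipschitz constant of $\hat Q_u-Q_u$. If $s\le1$ and $ns^p\ge\log n$, then $\epsilon_n=O_P(\{\log n/(ns^p)\}^{1/2})$. Every subgradient of $\hat Q_u$ lies within $\epsilon_n$ of a subgradient of $Q_u$ at the same point.*

*Proof.* Put $z=(x-u)/s$ and $z_0=1$, and let $L'_+$ be the right derivative. Consider the functions
$$(x,y)\mapsto yz_\ell\,k(z)\,L'_+\big(y(a+b^\top z)\big),$$
indexed by $u\in\mathcal X$, $(a,b)\in\mathbb R^{p+1}$ and $0\le\ell\le p$. They are bounded by a constant $U$ and have second moments at most $\tau^2=Cs^p\le U^2$.

The factor $yz_\ell$ lies in a finite-dimensional space and is bounded by $C/s$. Each of the other two factors is a bounded monotone transform of functions in a finite-dimensional space. All three classes are therefore VC-subgraph, with indices depending only on $p$. The product class has uniform $L_2$ covering numbers at radius $\epsilon U$ at most $(A/\epsilon)^m$, with $A=C/s$ and $m=m(p)$.

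For such a class, Proposition 2.1 of Giné and Guillou (2001) and symmetrization bound the expected supremum of the difference between sample and population means by
$$C\Big\{\tau\sqrt{m\log(AU/\tau)/n}+mU\log(AU/\tau)/n\Big\}.$$
Dividing by $s^p$ and integrating along segments in $(a,b)$ proves the first assertion.

If $d\in\partial\hat Q_u(\zeta_0)$, then $\zeta_0$ minimizes $Q_u(\zeta)-d^\top\zeta+\epsilon_n\|\zeta-\zeta_0\|$. The subdifferential sum rule proves the second. ∎

**Lemma 2.** *Assume A3. For fixed $r>0$ and $\phi$ continuous near $\Gamma$,*
$$\mathbb P_n[\phi1_{D(r)}]=\frac{2r\sigma^2s}R\Big\{\int_\Gamma\phi\rho\,dS+o_P(1)\Big\}.$$
*Also, $\mathbb P_n1\{|h|\le\tau\}=O_P(\tau)$ as $\tau\to0$. For fixed $N$ and $\ell\notin\mathcal B$, we have $|\partial_\ell h|\le Cs$ on $\mathcal X_s\cap\{|h|\le Ns\}$.*

*Proof.* Near $\Gamma$, the zero set of the smooth extension of $h$ is a $C^2$ hypersurface. For small $\tau$, every $x\in\mathcal X$ with $|h(x)|\le\tau$ has the form $y+t\nu(y)$, with $y$ on this surface and $|t|\le C\tau$. The Jacobian is $1+O(t)$, and $h(x)/\|\nabla h(x)\|=t+O(t^2)$.

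Unless $y\in\partial\mathcal X$, the indicator of $x\in\mathcal X_s$ tends to that of $y\in\mathcal X$ as $s,t\to0$. Dominated convergence gives the first formula for expectations. The variance is $O(s/(nR))=o(s^2/R^2)$, so it holds in probability. Markov's inequality gives the second assertion.

For the last, $|t|\le Cs<s\Lambda$, so $y$ is interior to $\mathcal X$ and $\partial_\ell h(y)=0$. ∎

Fix $C_0>0$. Call $(a,b,\pi)\in\mathbb R\times\mathbb R^p\times\mathbb R^p$ *stationary at $u$* if $b^\top\pi\ge0$ and $\partial Q_u(a,b)$ contains a vector within $C_0s^2$ of $(0,-\pi)$. The vector $\pi$ will represent the penalty in (3). Functions written without an argument are evaluated at $u$.

**Lemma 3.** *There is a constant $N$ such that, for each fixed $\delta\in(0,1)$, the following hold as $s\to0$, uniformly over $u\in\mathcal X_s$ and stationary triples.*

*(i) $|a|\le C$ and $\|b\|\le(c+o(1))/R$.*

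*(ii) If $u\in D(1-\delta)$ and $\pi=0$, then $a=o(1)$ and $Rb=c\nu+o(1)$.*

*(iii) If $u\notin D(1+\delta)$, then $(a,b)=(\operatorname{sign}h,0)$ under (H), and $\|b\|<\Lambda^{-2}$ under (S).*

*(iv) Under (S), if $|h|\ge Ns$, then $a=f^*+O(s)$ and $\|b\|\le Cs$. If $|h|\ge s\Lambda^2$, then*
$$\chi(b-s\nabla f^*)+\pi=O(s^2)$$
*for a scalar $\chi\in[c_1,C]$.*

*Proof.* **Step 1: stationarity equations.** Put $\xi_\pm=q(\pm(a+b^\top Z)-c)$. Under (H), at $(a,b)=(\pm1,0)$, the corresponding $\xi_\pm$ is instead a measurable function of $Z$ with values in $[0,1]$. Interchanging subdifferential and integral, and expanding $h(u+sZ)$, gives
$$E\big[\{\rho_+(u+sZ)\xi_+-\rho_-(u+sZ)\xi_-\}(1,Z)\big]+(0,\pi)=(h,\sigma^2s\nabla h)+O(s^2).\tag{9}$$
Here and below, the event $\|Z\|>\Lambda$ contributes $O(s^3)$. Off this event, $u+sZ\in\mathcal X$ and $|\rho_\pm(u+sZ)-\rho_\pm|\le Cs\|Z\|$.

Set
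$$t_\pm=E\xi_\pm,\qquad W=\rho_+E[\xi_+Z]-\rho_-E[\xi_-Z],\qquad \varepsilon=\min\{s,\ s^2+s\Lambda^2(t_++t_-)\}.$$
Replacing $\rho_\pm(u+sZ)$ by $\rho_\pm$ in (9) yields
$$\rho_+t_+-\rho_-t_-=h+O(\varepsilon),\tag{10}$$
$$W+\pi=\sigma^2s\nabla h+O(\varepsilon).\tag{11}$$

Let $T$ have the distribution of $Z_1$. If $b\ne0$, put $\beta=\|b\|$, $e=b/\beta$ and $z_\pm=(c\mp a)/\beta$, so that
$$z_++z_-=2c/\beta,\qquad z_--z_+=2a/\beta.\tag{12}$$
By spherical symmetry, $t_\pm=Eq(\beta(T-z_\pm))$ and $W=we$, where
$$w=\rho_+w_++\rho_-w_-,\qquad w_\pm=E[Tq(\beta(T-z_\pm))]\ge0.$$
Multiplying (11) by $e^\top$ and using $e^\top\pi\ge0$ gives
$$w\le\sigma^2s\|\nabla h\|+O(\varepsilon)\le Cs.\tag{13}$$
Conditionally on $T>z_\pm$, two nondecreasing functions of $T$ are nonnegatively correlated. Hence, whenever $t_\pm>0$,
$$w_\pm\ge\mu(z_\pm)t_\pm,\qquad \mu(z):=E[T\mid T>z]\ge z.\tag{14}$$
The function $\mu$ is nondecreasing, and it is positive wherever $P(T\le z)>0$.

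At least one of $z_\pm$ is positive, so (13) and (14) give $\min(t_+,t_-)\le Cs$. This also holds if $b=0$, when one of $\xi_\pm$ vanishes. By symmetry between the classes, assume $h\ge0$. Then (10) gives
$$t_-\le Cs,\qquad t_+=h/\rho_++O(s),\qquad \varepsilon\le Cs\Lambda^2(|h|+s).\tag{15}$$

**Step 2: the region $h\ge Ns$.** By A1, $h/\rho_+\le1-3c_0$ for some $c_0>0$. For large $N$ and small $s$, (15) gives
$$c_1Ns\le t_+\le1-2c_0,$$
with $c_1$ independent of $N$.

Under (H), suppose $b\ne0$. Then $P(T\le z_+)\ge2c_0$, so $\mu(z_+)$ is bounded below by a positive constant. For large $N$, (14) contradicts (13). Thus $b=0$, and $0<t_+<1$ forces $a=1$.

Under (S), put $v=a-c$. If $v\le0$, then $t_+>0$ forces $b\ne0$ and $z_+\ge0$, giving the same contradiction. Hence $v>0$. Allowing $\beta=0$, monotonicity of $q$, $ET=0$ and (13) give
$$E\big[|T|\,|q(v+\beta T)-q(v)|\big]\le Cs.\tag{16}$$
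Splitting at $|T|=\sqrt s$ shows that $t_+-q(v)=o(1)$. Thus $q(v)\le1-c_0$, and $v$ stays in a compact subset of $[0,\bar v)$. It follows that $q(v+y)-q(v)\ge c_1\min(y,1)$ for $y\ge0$. Now (16) gives $\beta\le Cs$, and so $t_+=q(v)+O(s)$.

The value $v^*=f^*-c$ satisfies $\rho_+q(v^*)=h$. By (15), $v=v^*+O(s)$.

If $h\ge s\Lambda^2$, then $\xi_-=0$ and $v+b^\top Z>0$ whenever $\|Z\|\le\Lambda$. Taylor expansion in (9) gives
$$\sigma^2\{s\,q(v^*)\nabla\rho_++\rho_+q'(v^*)b\}+\pi=\sigma^2s\nabla h+O(s^2).$$
Differentiating $\rho_+q(v^*)=h$ and substituting proves (iv), with $\chi=\sigma^2\rho_+q'(v^*)$.

This also proves (i) and (iii) in the present region. Fix $N$ large enough for these arguments and for $D(2)\subset\{|h|<Ns\}$.

**Step 3: upper bounds when $h<Ns$.** Here $\|\nabla h\|\ge c_1$, $t_\pm\le Cs$ and $\varepsilon\le Cs^2\Lambda^2$. If $|a|>c$, then $t_++t_-\ge q(|a|-c)/2$. Hence $|a|\le c+o(1)$.

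The Gaussian tail formula under (G), and the support condition under (C), give
$$\begin{aligned}P(T>z)\le s\Lambda^4&\ \Longrightarrow\ z\ge(1-o(1))R,\\ P(T>z)\ge s\Lambda^{-4}&\ \Longrightarrow\ z\le(1+o(1))R.\end{aligned}\tag{17}$$

Suppose that $b\ne0$ and, under (S), that $\beta\ge\Lambda^{-2}$. Then $q(\beta/\Lambda)\ge c_1\Lambda^{-3}$, while
$$Cs\ge t_\pm\ge q(\beta/\Lambda)\,P(T>z_\pm+1/\Lambda).$$
By (17),
$$z_\pm\ge(1-o(1))R.\tag{18}$$
Now (12) gives $\beta\le(c+o(1))/R$. Since $\Lambda^{-2}=o(1/R)$, (i) holds in all cases.

Under the same supposition, (13), (14), (18) and (10) give
$$\sigma^2s\|\nabla h\|+o(s)\ge(1-o(1))R(\rho_+t_++\rho_-t_-)\ge(1-o(1))Rh-o(s).$$
Therefore $u\in D(1+\delta)$, which proves the statements about $b$ in (iii). Under (H), if $u\notin D(1+\delta)$, then $h\ge c_1s/R\gg\varepsilon$. Thus $0<t_+<1$ by (10), and $a=1$.

**Step 4: inside the layer.** We have $E(T-R)_+=o(s)$, since this expectation is zero under (C) and at most $e^{-R^2/2}/R^2$ under (G). Consequently, uniformly over random variables $0\le\xi\le1$,
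$$\|E[\xi Z]\|\le R\,E\xi+o(s).\tag{19}$$
Let $u\in D(1-\delta)$ and $\pi=0$. Equations (10), (11) and (19) imply
$$R(\rho_+t_++\rho_-t_-)\ge\sigma^2s\|\nabla h\|-o(s),$$
$$R|\rho_+t_+-\rho_-t_-|\le(1-\delta)\sigma^2s\|\nabla h\|+o(s).$$
Hence both $t_\pm\ge c_1\delta s/R$, and in particular $b\ne0$.

Since $P(T>z_\pm)\ge t_\pm$, (17) gives $z_\pm\le(1+o(1))R$. By (12), $\beta\ge(c-o(1))/R$, so (18) applies. Thus $z_\pm=(1+o(1))R$, and (12) yields $R\beta\to c$ and $a\to0$. Finally, (11) gives $e=\nu+o(1)$. ∎

*Proof of Theorem 1.* By Lemma 1 and A3, $\epsilon_n=O_P(s^2)$. It suffices to work on the event $\epsilon_n\le(C_0-1)s^2$ for an arbitrary fixed $C_0>1$.

We pass to stationary points by the device of Brøndsted and Rockafellar (1965). Let $\hat\zeta_j=(\hat f(x_j),s\hat g(x_j))$, and let $\zeta_j=(a_j,b_j)$ minimize
$$\hat Q_{x_j}(\zeta)+s^2\|\zeta-\hat\zeta_j\|.$$
Then $\hat Q_{x_j}$ has a subgradient of norm at most $s^2$ at $\zeta_j$. By Lemma 1, $(a_j,b_j,0)$ is stationary at $x_j$. Moreover,
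$$s^2\|\zeta_j-\hat\zeta_j\|\le\hat Q_{x_j}(\hat\zeta_j)-\inf\hat Q_{x_j}.$$
Summing and using (4) gives
$$\frac1n\sum_j\|\zeta_j-\hat\zeta_j\|\le\Delta_n=o_P(s^2).\tag{20}$$
We may therefore replace $(\hat f(x_j),\hat g(x_j))$ by $(a_j,b_j/s)$.

By Lemma 3, $a_j-f^*(x_j)$ is bounded, and it is $O(s)$ where $|h|\ge Ns$. Lemma 2 gives the assertion about $\hat f$.

The same lemmas bound the integrand in (5) as follows.

| Region | Integrand | $\mathbb P_n$-mass |
|---|---|---|
| $D(1-\delta)$ | $o(1/(sR))$ | $O_P(s/R)$ |
| $D(1+\delta)\setminus D(1-\delta)$ | $\le C/(sR)$ | $\le(C\delta+o_P(1))s/R$ |
| rest of $\{\lvert h\rvert<Ns\}$ | $O(1/(s\Lambda^2))$ | $O_P(s)$ |
| $Ns\le\lvert h\rvert<s\Lambda^2$ | $O(1)$ | $O_P(s\Lambda^2)$ |
| $\lvert h\rvert\ge s\Lambda^2$ | $O(s)$ | $\le1$ |

The total is at most $(C\delta+o_P(1))R^{-2}$, with $C$ independent of $\delta$. Letting $\delta\downarrow0$ proves (5). Lemma 2 then gives (6). ∎

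### A.2 Proof of Theorem 2

Keep the points $(a_j,b_j)$ constructed above. By Lemma 3(i), the projection leaves $b_j/s$ unchanged for $j\in I$ and small $s$. The projection is 1-Lipschitz, and $g\mapsto gg^\top$ is $(4c/s)$-Lipschitz on its range. By (20),
$$\hat M=\frac1{ns^2}\sum_{j\in I}b_jb_j^\top+o_P(1).$$
By Lemmas 2 and 3(ii), the region $D(1-\delta)$ contributes
$$\frac{2(1-\delta)c^2\sigma^2}{sR^3}\Big\{\int_\Gamma\nu\nu^\top\rho\,dS+o_P(1)\Big\}.$$
The second region in the table contributes at most $(C\delta+o_P(1))/(sR^3)$ in norm. The others contribute $O_P(1+s^{-1}\Lambda^{-4})=o_P(s^{-1}R^{-3})$. Letting $\delta\downarrow0$ proves (7).

Now let $\ell\notin\mathcal B$. At a point with $|h|<Ns$ and $b\ne0$, (11) reads
$$we=\sigma^2s\nabla h+O(s^2\Lambda^2).$$
Thus $w\ge c_1s$, and Lemma 2 gives $|e_\ell|\le Cs\Lambda^2$. These points have $|b_\ell|/s\le C\Lambda^2$ and contribute $O_P(s\Lambda^4)$ to $\hat M_{\ell\ell}$.

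The fourth region contributes $O_P(s\Lambda^2)$. In the fifth, $b_\ell/s=\partial_\ell f^*+O(s)$. The law of large numbers gives (8). Under (S), $f^*$ is a function of $\eta$ with positive derivative away from $1/2$, which proves the last assertion. ∎

### A.3 Proof of Theorem 3

Work on the event $\epsilon_n\le C_0s^2$. The values $(a_j,b_j)=(f(x_j),sg(x_j))$, $j\in I$, are unrestricted because $K$ is strictly positive definite. Since $L(t)+L(-t)\ge|t|$, we have $Q_u(\zeta)\ge c_1\|\zeta\|$ for $u\in\mathcal X_s$. Each $\hat Q_{x_j}$ is therefore coercive for small $s$, and (3) has a minimizer.

At any minimizer there are vectors $\pi_j$ with $(0,-\pi_j)\in\partial\hat Q_{x_j}(a_j,b_j)$ such that
$$\begin{aligned}&\pi_{j\ell}=s\lambda\,b_{j\ell}/\|b_{\cdot\ell}\|_n,\quad\|\pi_{\cdot\ell}\|_n=s\lambda&&\text{if }\ell\in\hat{\mathcal S},\\ &\|\pi_{\cdot\ell}\|_n\le s\lambda&&\text{if }\ell\notin\hat{\mathcal S}.\end{aligned}$$
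In particular $b_j^\top\pi_j\ge0$, so each $(a_j,b_j,\pi_j)$ is stationary by Lemma 1.

For $\ell\in\hat{\mathcal S}$, either $b_{j\ell}=\pi_{j\ell}=0$, or $we_\ell$ and $\pi_{j\ell}$ have nonnegative product. Hence (11) and (15) give
$$|\pi_{j\ell}|\le\sigma^2s|\partial_\ell h(x_j)|+Cs\Lambda^2\{|h(x_j)|+s\}.\tag{21}$$

**Part (a).** Suppose $\ell\in\hat{\mathcal S}$. By Lemma 3(iii), $\pi_{j\ell}=0$ outside $D(2)$. On $D(2)$, the right side of (21) is $O(s)$, and by Lemma 2 it is $O(s^2\Lambda^2)$ if $\ell\notin\mathcal B$. Thus selection of $\ell$ requires
$$\lambda\le C\{\mathbb P_n1_{D(2)}\}^{1/2}=O_P(\sqrt{s/R}),$$
and selection of $\ell\notin\mathcal B$ requires
$$\lambda\le Cs\Lambda^2\{\mathbb P_n1_{D(2)}\}^{1/2}=O_P(s^{3/2}\Lambda^2).$$
This proves the sharpness claim and rules out false positives.

Suppose next that $\ell\in\mathcal B\setminus\hat{\mathcal S}$. Fix an interior ball $U$ centered on $\Gamma$, and $\delta>0$, such that $|\nu_\ell|\ge2\delta$ on $U$. Consider $x_j\in U\cap D(\delta)$.

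If $b_j\ne0$, then $W_\ell=we_\ell=0$. If $b_j=0$, one of $t_\pm$ vanishes, and (10) and (19) give
$$\|W\|\le R|h|+o(s)\le\delta\sigma^2s\|\nabla h\|+o(s).$$
In both cases, (11) yields $|\pi_{j\ell}|\ge c_1s$. By Lemma 2, these points have mass at least $c_1s/R$ with probability tending to one. Then $s\lambda\ge\|\pi_{\cdot\ell}\|_n\ge c_1s\sqrt{s/R}$, contrary to $\lambda\ll\sqrt{s/R}$.

**Part (b).** Suppose $\ell\in\hat{\mathcal S}\setminus\mathcal A$. Then $\partial_\ell f^*=0$ and $\partial_\ell h=h\,\partial_\ell\rho/\rho$. Where $|h|<s\Lambda^2$, (21) gives $|\pi_{j\ell}|\le Cs^2\Lambda^4$, and this region has mass $O_P(s\Lambda^2)$. Elsewhere, Lemma 3(iv) and $b_{j\ell}\pi_{j\ell}\ge0$ give $|\pi_{j\ell}|\le Cs^2$. Selection therefore requires $s\lambda\le O_P(s^2)$, an event whose probability tends to zero when $\lambda\gg s$.

Finally, suppose $\ell\in\mathcal A\setminus\hat{\mathcal S}$. There is a closed interior ball, disjoint from $\Gamma$, on which $|\partial_\ell f^*|\ge c_1$. Lemma 3(iv) gives $|\pi_{j\ell}|\ge c_1s$ there. The empirical mass of the ball tends to a positive constant, so $\lambda\ge c_1$, contrary to $\lambda\to0$. ∎

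### A.4 Proof of Proposition 1

By optimality in (2),
$$\Delta_n\le G_n(s):=\inf_\alpha\Big\{\hat{\mathcal E}(f,g)-\inf\hat{\mathcal E}+\bar\lambda_n\Big(\tfrac12\|\alpha_0\|^2+\sum_{\ell=1}^p\|\alpha_\ell\|\Big)\Big\}.$$
We first show that $G_n(s_n)\to0$ in probability whenever $s_n\to s_\infty\in(0,1]$.

Evaluate $\hat Q_u$ at bandwidth $s_n$ and $Q_u$ at $s_\infty$, and subtract their values at the origin. By Lemma 1 and continuity of dilation in $L_1$, their difference has Lipschitz constant $o_P(1)$, uniformly in $u$. The function $Q_u(\zeta)$ is jointly continuous. By A1 and compactness, it is at least $c_1\|\zeta\|-C$. Hence
$$\sup_u|\inf\hat Q_u-\min Q_u|=o_P(1).$$

Fix $\delta>0$. A partition of unity and convexity give a continuous field $\zeta(u)$ with $Q_u(\zeta(u))\le\min Q_u+\delta$ on $\mathcal X$. Each component of the corresponding pair $(f,g)$ can be approximated uniformly by a finite sum $\sum_rd_rK(\cdot,u_r)$.

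Divide each coefficient $d_r$ equally among the sample points in a small fixed ball about $u_r$. This changes the function by an arbitrarily small amount in the uniform norm. Each ball contains a positive limiting fraction of the sample, so the new coefficient vectors have norm $O_P(n^{-1/2})$ and penalty $o_P(1)$. By (4),
$$G_n(s_n)\le2\delta/s_\infty^2+o_P(1).$$
Since $\delta$ is arbitrary, the claim follows.

By compactness, for every integer $m\ge1$,
$$\sup_{s\in[1/m,1]}P\{G_n(s)>s^3\}\to0.$$
Choose $m_n\to\infty$ slowly enough that this remains true and $nm_n^{-(p+4)}\ge\log n$. Then $\underline s_n=1/m_n$ has the required properties. ∎
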